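\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Correlation Length of Haar-Random Sequential Tensor Network States from Two Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Random tensor network states show which correlations are generic among states of limited entanglement. Haag, Baccari, and Styliaris found an explicit correlation length for Haar-random sequentially generated matrix product states, and another for two-dimensional isometric tensor network states. For the Hilbert-Schmidt measure of correlation, their derivation uses four replicas and computer algebra. For the von Neumann mutual information, it is restricted to one dimension and assumes a spectral conjecture and a replica limit. We give a short proof of these results that uses two replicas and treats both dimensions at once. It applies to fixed physical and bond dimensions, both at least two, and to finite subsystems of fixed shape that are moved apart along a lattice axis. The same asymptotic form follows for the von Neumann and R\'enyi mutual information in both dimensions, with no conjecture or replica limit. For the Hilbert-Schmidt measure and the von Neumann mutual information, we also show that the leading coefficient is positive when both subsystems meet the row of the orthogonality center.
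\end{abstract}

\maketitle

\section{INTRODUCTION}

One way to learn what is typical of a family of many-body states is to sample from it. Matrix product states (MPS) and isometric tensor network states (isoTNS)~\cite{Zaletel} can be prepared by a sequence of local gates~\cite{Schoen,Wei}, so they are naturally sampled by drawing each gate independently from the Haar measure~\cite{Garnerone}. Haag, Baccari, and Styliaris~\cite{HBS} showed that average correlations in these ensembles decay exponentially. They computed the correlation length and found the same value for each measure of correlation for which they computed it.

Their method assigns to each measure a transfer matrix indexed by the permutations of $k$ replicas. The R\'enyi-$2$ mutual information needs $k=2$ once the average is moved inside the logarithms. The Hilbert-Schmidt measure is treated with $k=4$. In two dimensions, this leads to a local $576\times576$ matrix and to inequalities checked by computer algebra. The von Neumann mutual information needs all $k$. It is treated in one dimension, assuming a conjecture on the spectra of the transfer matrices and an interchange of replica limits.

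Exponential upper bounds are known for much more general random MPS, through the theory of products of random channels~\cite{Movassagh,PW,Pathirana}. For Haar-random gates, the second moment of a single channel appears in Ref.~\cite{Kukulski}, and higher moments are studied in Ref.~\cite{Duschenes}. Barthel and Miao~\cite{Barthel} use the two-replica MPS channel to compute gradient variances, to which its identity component does not contribute. L\'oio \emph{et al.}~\cite{Loio} study the R\'enyi mutual information at large bond dimension, again with the average inside the logarithms. We know of no other proof of the full set of results of Ref.~\cite{HBS}.

Here, we show that two replicas suffice for all of them. We regard the region between the two subsystems as a random channel, as is standard~\cite{Fannes,Malz}, and make two observations. First, the Hilbert-Schmidt measure is quartic in the density matrix but only \emph{quadratic} in this channel. This removes the four-replica calculation. Second, the mutual information is quadratic in the first few columns of the channel, up to an error that is cubic in the contraction achieved by the remaining columns. Its average therefore obeys, up to a negligible error, the same linear recurrence in the distance as a two-replica average. This removes the conjecture and the replica limits.

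Several ingredients are borrowed. Lemma~\ref{lem:spectrum} is the two-replica spectral statement of Ref.~\cite{HBS}. We reprove it with their idea of triangularity and substochasticity, written in terms of swap operators as in Ref.~\cite{Hamma}. The controlled gates in Lemma~\ref{lem:third} adapt the primitivity argument of Ref.~\cite{HBS}, and the final use of Markov's inequality is also theirs. Contraction by blocks with a depolarizing component is Doeblin's argument (see Refs.~\cite{Hirche,Pathirana}). Two-sided completely positive bounds are a known tool for estimating entropies~\cite{Gao}. That the moments of iterated random affine maps obey closed linear equations is classical~\cite{Barnsley}.

Section~\ref{sec:prelim} fixes the setting, and Sec.~\ref{sec:summary} states the results. Section~\ref{sec:proofs} contains the whole proof, and Sec.~\ref{sec:conclusion} concludes. The Appendix, which the proof does not use, shows that the conjecture of Ref.~\cite{HBS} is true.

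\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Tensor network states}\label{sec:states}

Fix a physical dimension $d\geq2$ and a bond dimension $D\geq2$. Each site of a rectangular lattice carries an isometry
\begin{equation}
V=U(\ket0\otimes\,\cdot\,):\quad
\mathbb C^{D}_{\rm left}\otimes\mathbb C^{D'}_{\rm down}\to
\mathbb C^d\otimes\mathbb C^{D}_{\rm right}\otimes\mathbb C^{D'}_{\rm up},
\end{equation}
where the $U$ are independent Haar-random unitary matrices of size $q=dDD'$. Bonds entering at the left and bottom boundaries are prepared in $\ket0$. Bonds leaving at the right and top boundaries remain part of the state. A single row with $D'=1$ is the random MPS of Ref.~\cite{HBS}. Taking $D'=D$ gives their random isoTNS, whose orthogonality center is the bottom left site.

The subsystems $A$ and $B$ are finite sets of physical qudits, each of fixed shape and vertical position. There are $c$ columns to the left of $A$ and $r$ columns between $A$ and $B$. We allow any fixed $c\geq0$, and also $c=\infty$, which means that the limit $c\to\infty$ is taken first. Constants, including those in $O(\cdot)$, never depend on $r$ or on the realization of the gates.

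\subsection{Quantifying correlations}

For real $\alpha>0$, let $S_\alpha(\varrho)=(1-\alpha)^{-1}\log\tr\varrho^\alpha$, with $S_1(\varrho)=-\tr\varrho\log\varrho$. Logarithms are natural. We consider
\begin{align}
I_\alpha(A:B)&=S_\alpha(\varrho_A)+S_\alpha(\varrho_B)-S_\alpha(\varrho_{AB}),\\
N(A:B)&=\|\varrho_{AB}-\varrho_A\otimes\varrho_B\|_2^2,\\
T(A:B)&=\tfrac12\|\varrho_{AB}-\varrho_A\otimes\varrho_B\|_1 .
\end{align}
The von Neumann mutual information is $I=I_1$. Pinsker's inequality~\cite{Watrous} and $\|\cdot\|_1\geq\|\cdot\|_2$ give
\begin{equation}\label{eq:pinsker}
I\geq2T^2\geq N/2 .
\end{equation}
Results~1 and~4 of Ref.~\cite{HBS} evaluate $\E I_2$ after replacing $\E\log$ by $\log\E$. We call the resulting quantity the annealed R\'enyi-$2$ mutual information,
\begin{equation}
\widetilde I_2(A:B)=\log\frac{\E\tr\varrho_{AB}^2}{\E\tr\varrho_A^2\;\E\tr\varrho_B^2},
\end{equation}
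and we treat both $\widetilde I_2$ and $\E I_2$.

\subsection{Twofold twirl}

We need one Haar integral. By Schur-Weyl duality, $\E\,U^{\dagger\otimes2}YU^{\otimes2}=x\one+yF$ for every operator $Y$, where $F$ swaps the two copies and $x,y$ are numbers. Hence
\begin{equation}\label{eq:gate}
\E\,V^{\dagger\otimes2}\,Y\,V^{\otimes2}=x\one+y\,F_{\rm left}F_{\rm down},
\end{equation}
where a subscript names the system whose two copies are swapped. Suppose that $Y$ swaps output legs of total dimension $m$ and acts trivially on the others, of total dimension $n=q/m$. Taking traces against $\one$ and $F$ gives $n=qx+y$ and $m=x+qy$, so
\begin{equation}\label{eq:weights}
x=\frac{m(n^2-1)}{q^2-1},\qquad y=\frac{n(m^2-1)}{q^2-1},\qquad x+y=\frac{m+n}{mn+1}.
\end{equation}
Both weights are nonnegative. Their sum is at most $1$, and it is at most $4/5$ if $m,n\geq2$. When only the right leg is swapped, $y$ equals
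\begin{equation}
\lambda=\frac{dD'(D^2-1)}{q^2-1}<\frac12 .
\end{equation}

\section{SUMMARY OF RESULTS}\label{sec:summary}

We use the notion of decay of Ref.~\cite{HBS}.

\begin{definition}\label{def:decay}
A sequence $a_r$ decays with correlation length $\xi$ if $a_r=Ke^{-r/\xi}+O(e^{-r/\chi})$ for some constants $K$ and $0<\chi<\xi$.
\end{definition}

From now on, $\xi=-1/\log\lambda$. For MPS and isoTNS, respectively, this is
\begin{equation}
\xi_{\rm 1D}=\left[\log\frac{d^2D^2-1}{dD^2-d}\right]^{-1}
\qquad\text{and}\qquad
\xi_{\rm 2D}=\left[\log\frac{d^2D^4-1}{dD^3-dD}\right]^{-1}.
\end{equation}
Definition~\ref{def:decay} then reads $a_r=K\lambda^r+O(\theta^r)$ for some $0<\theta<\lambda$. The following statements hold for both ensembles, all $d,D\geq2$, all $0\leq c\leq\infty$, and subsystems as in Sec.~\ref{sec:states}.

\begin{result}\label{res:quadratic}
$\E N(A:B)$ and $\widetilde I_2(A:B)$ decay with correlation length $\xi$. If $A$ and $B$ both meet the bottom row, then $K>0$ for $\E N(A:B)$.
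\end{result}

\begin{result}\label{res:entropy}
For every real $\alpha>0$, $\E I_\alpha(A:B)$ decays with correlation length $\xi$. If $A$ and $B$ both meet the bottom row, then $K>0$ for $\alpha=1$.
\end{result}

\begin{corollary}\label{cor:typical}
Let $\mathcal C$ be $N$, $I$, or $T^2$. There is a constant $K'$ such that, for all $r$ and all $0<\gamma<1$,
\begin{equation}
\Pr\left[\mathcal C(A:B)\geq K'e^{-(1-\gamma)r/\xi}\right]\leq e^{-\gamma r/\xi}.
\end{equation}
\end{corollary}

Our first result contains Results~1, 2, 4, and~5 of Ref.~\cite{HBS}, together with their bound for subsystems of arbitrary shape. Our second result contains their Result~3 and its extension to integer $\alpha$, now unconditionally, and adds two dimensions and noninteger $\alpha$. The corollary contains their concentration statements. Definition~\ref{def:decay} does not require $K\neq0$, and Ref.~\cite{HBS} does not address this point. We claim it only in the cases stated.

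\section{CORRELATIONS IN ONE AND TWO DIMENSIONS}\label{sec:proofs}

\subsection{Transfer operator}

Number the rows from the bottom, and let $h$ be the highest row that meets $A\cup B$. Since $V^\dagger V=\one$, the sites above row $h$ or to the right of $B$ drop out of $\varrho_{AB}$. Let $M=(\mathbb C^D)^{\otimes h}$ be the space of the remaining horizontal bonds at a vertical cut. A column between $A$ and $B$, with its physical legs and its top leg traced out, is a random channel $\Phi$ on $M$. Thus
\begin{equation}\label{eq:channel}
\varrho_{AB}=(\id_A\otimes\Psi\Lambda_r)(\sigma),\qquad\Lambda_r=\Phi_r\cdots\Phi_1,\qquad\Lambda_0=\id .
\end{equation}
Here, $\sigma$ is the state of $AM$ after the last column of $A$, and $\Psi$ is the channel from $M$ to $B$ formed by the columns that $B$ spans. The objects $\sigma,\Phi_1,\dots,\Phi_r,\Psi$ are independent, and their distributions do not depend on $r$.

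Define the dual channel by $\tr[\Phi(X)Y]=\tr[X\Phi^*(Y)]$, and let $\cT=\E\,\Phi^*\otimes\Phi^*$. By independence, $\E\,\Lambda_r^*\otimes\Lambda_r^*=\cT^r$.

\begin{lemma}\label{lem:spectrum}
$\cT$ has the algebraically simple eigenvalues $1$ and $\lambda$. All its other eigenvalues have modulus at most $4\lambda/5$.
\end{lemma}

\begin{proof}
For $R\subseteq\{1,\dots,h\}$, let $F_R$ swap the horizontal bonds in the rows $R$. These operators are linearly independent. We evaluate $\cT$ by applying Eq.~\eqref{eq:gate} to the sites of a column from top to bottom. A swap on the lowest vertical leg acts on $\ket0\otimes\ket0$ and gives $1$. This shows that the range of $\cT$ lies in the span of the $F_R$, so it suffices to work in that span.

Clearly $\cT(\one)=\one$. Let $R$ have largest element $j$. The sites above row $j$ map the identity to itself, so $\cT(F_R)$ is a nonnegative combination of the $F_{R'}$ with $R'\subseteq\{1,\dots,j\}$. Hence $\cT$ is block triangular when the sets are grouped by their largest element.

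At site $j$, only the right leg is swapped. To have $j\in R'$, we must take the swap term there, which has weight $\lambda$. For $j=1$, the diagonal block is therefore the number $\lambda$. If $j\geq2$, which occurs only for isoTNS, then site $j-1$ has its up leg swapped and its physical leg not swapped. Its two weights sum to at most $4/5$, and those of each lower site sum to at most $1$. The diagonal block is thus nonnegative with column sums at most $4\lambda/5$, which bounds its spectral radius.
\end{proof}

Fix $\theta\in(4\lambda/5,\lambda)$. Since $\cT(\one)=\one$, the lemma gives, for each operator $Y$, a number $u$ and an operator $Y'$ with
\begin{equation}\label{eq:expansion}
\cT^r(Y)=u\one+\lambda^rY'+O(\theta^r).
\end{equation}

As a first use, we bound the contraction coefficient
\begin{equation}
\eta(\Lambda)=\max\left\{\|\Lambda(X)\|_1:\ X=X^\dagger,\ \tr X=0,\ \|X\|_1=1\right\},
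\end{equation}
which is submultiplicative and at most $1$ on channels. For traceless Hermitian $X$, the identity term of Eq.~\eqref{eq:expansion} does not contribute to $\E\|\Lambda_r(X)\|_2^2=\tr[X^{\otimes2}\cT^r(F_M)]$. Summing over a basis of such $X$ and using the equivalence of norms, we obtain
\begin{equation}\label{eq:eta2}
\E\,\eta(\Lambda_r)^2=O(\lambda^r).
\end{equation}

This also takes care of $c=\infty$. The state entering the first column of $A$ is $\Phi_{-1}\cdots\Phi_{-c}(\ket0\bra0)$, where the columns are numbered leftward from $A$. Adding any number of further columns changes it by at most $2\eta(\Phi_{-1}\cdots\Phi_{-c})$ in trace norm. By Eq.~\eqref{eq:eta2}, it converges in mean square as $c\to\infty$. All quantities that we average are bounded and continuous in this state. The limit is therefore again described by Eq.~\eqref{eq:channel}, with a limiting random state $\sigma$, and needs no separate treatment.

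\subsection{2-norm and annealed R\'enyi-2 mutual information}

\begin{proof}[Proof of Result~\ref{res:quadratic}]
\emph{Step 1: Decay.} Let $G=\E\,(\Psi^*\otimes\Psi^*)(F_B)$, and let $X$ be a bounded random Hermitian operator on $AM$ that depends only on $\sigma$. By independence and Eq.~\eqref{eq:expansion},
\begin{equation}\label{eq:master}
\E\|(\id_A\otimes\Psi\Lambda_r)(X)\|_2^2
=\E\tr\left[X^{\otimes2}\left(F_A\otimes\cT^r(G)\right)\right]
=u\,\E\|\tr_MX\|_2^2+K_X\lambda^r+O(\theta^r),
\end{equation}
where $u$ depends only on $G$.

Take $X=\Delta:=\sigma-\sigma_A\otimes\sigma_M$. The channel maps $\Delta$ to $\varrho_{AB}-\varrho_A\otimes\varrho_B$, and $\tr_M\Delta=0$. Therefore,
\begin{equation}
\E N(A:B)=K_\Delta\lambda^r+O(\theta^r).
\end{equation}
Next take $X=\sigma$, and then $X=\sigma_M$ with $A$ omitted. Since $\sigma_A=\varrho_A$,
\begin{equation}
\E\tr\varrho_{AB}^2=u\,\E\tr\varrho_A^2+K_\sigma\lambda^r+O(\theta^r),\qquad
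\E\tr\varrho_B^2=u+K_{\sigma_M}\lambda^r+O(\theta^r).
\end{equation}
The second equation shows that $u\geq1/\dim B>0$. The ratio that defines $\widetilde I_2$ is thus $1+K\lambda^r+O(\theta^r)$ for some $K$, and its logarithm is $K\lambda^r+O(\theta^r)$. In both expansions, we have used that $\lambda^2<\theta$.

\emph{Step 2: Positivity.} The partial trace is a bounded linear map. Up to a constant factor, $N(A:B)$ is therefore at least its value for one bottom-row site of $A$ and one of $B$. Their distance differs from $r$ by a constant, so we may assume that $A$ and $B$ are these two sites. Then $h=1$, and Eq.~\eqref{eq:weights} with $m=d$ gives $G=x\one+yF_M$ with $y>0$. Moreover, $\cT^r(F_M)-\lambda^rF_M$ is a multiple of $\one$. Equation~\eqref{eq:master} becomes the exact identity
\begin{equation}
\E N(A:B)=y\,\lambda^r\,\E\|\Delta\|_2^2 .
\end{equation}

It remains to see that $\Delta\neq0$ with positive probability. Condition on the state entering site $A$, and choose an orthonormal eigenbasis of it. Consider the isometry that sends one basis vector with nonzero eigenvalue to $(\ket{00}+\ket{11})\ket0_{\rm up}/\sqrt2$ and the others to $\ket{0j}\ket0_{\rm up}$, $1\leq j<D$. The resulting $\sigma$ is not diagonal, while both its marginals are. Hence $\Delta\neq0$ for this isometry and on a neighborhood of it, which has positive Haar measure.
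\end{proof}

\subsection{Von Neumann and R\'enyi mutual information}

The derivatives of the entropy are unbounded near singular states. To approximate it uniformly by quadratic polynomials, we measure perturbations relative to the state being perturbed.

\begin{lemma}\label{lem:taylor}
Fix $\alpha>0$ and $n$. There is a constant $C$ with the following property. For every state $\tau$ on $\mathbb C^n$, there is a polynomial $Q_\tau$ of degree at most two such that
\begin{equation}
|S_\alpha(\varrho)-Q_\tau(\varrho)|\leq C\epsilon^3
\end{equation}
for all $\epsilon\geq0$ and all states $\varrho$ with $(1-\epsilon)\tau\leq\varrho\leq(1+\epsilon)\tau$.
\end{lemma}

\begin{proof}
Restrict to the support of $\tau$, which contains that of $\varrho$, and let $Q_\tau$ be the second-order Taylor polynomial of $S_\alpha$ at $\tau$. We may assume $\epsilon>0$. Then $X=(\varrho-\tau)/\epsilon$ is traceless, and $-\tau\leq X\leq\tau$.

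Choose $z_0\in(0,1)$ with $\alpha\arcsin z_0\leq\pi/3$, and let $z$ be complex with $|z|<z_0$. An eigenvalue $w$ of $\tau+zX$ with unit eigenvector $v$ equals $\bra v\tau\ket v(1+zs)$ for some $s\in[-1,1]$. Hence $\operatorname{Re}w>0$, $|w|\leq2$, and $\operatorname{Re}w^\alpha\geq|w|^\alpha/2$. The eigenvalues sum to $1$, so one of them has modulus at least $1/n$. It follows that $\sum w^\alpha$ has real part at least $n^{-\alpha}/2$ and modulus at most $2^\alpha n$, and that $\sum w\log w$ is bounded.

With principal branches, $f(z)=S_\alpha(\tau+zX)$ is therefore holomorphic for $|z|<z_0$ and bounded by a constant $C_0$ that depends only on $\alpha$ and $n$. By Cauchy's estimate, its Taylor coefficients obey $|f_i|\leq C_0z_0^{-i}$. We have $Q_\tau(\varrho)=f_0+f_1\epsilon+f_2\epsilon^2$. If $\epsilon\leq z_0/2$, then $S_\alpha(\varrho)=f(\epsilon)$, and the tail of the series is at most $2C_0(\epsilon/z_0)^3$. If $\epsilon>z_0/2$, then $|Q_\tau(\varrho)|$ and $S_\alpha(\varrho)\in[0,\log n]$ are each at most a constant times $\epsilon^3$.
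\end{proof}

The matching notion for channels is the following. Write $\Gamma\preceq\Gamma'$ if $\Gamma'-\Gamma$ is completely positive, and let $\Omega(X)=\tr(X)\,\one/\dim M$. For a channel $\Gamma$ with input $M$, let $\epsilon(\Gamma)$ be the least $\epsilon\geq0$ such that
\begin{equation}\label{eq:sandwich}
(1-\epsilon)\,\Gamma\Omega\preceq\Gamma\preceq(1+\epsilon)\,\Gamma\Omega .
\end{equation}
Composing with a further channel preserves these inequalities, so $\epsilon(\Gamma'\Gamma)\leq\epsilon(\Gamma)$.

For a channel $\Lambda$ on $M$, the Choi matrix of $\Lambda(\id-\Omega)$ is Hermitian and has norm $O(\eta(\Lambda))$, because $\id-\Omega$ has traceless outputs. The Choi matrix of $\Omega$ is a positive multiple of the identity. Hence $\pm(\Lambda-\Lambda\Omega)\preceq C\eta(\Lambda)\,\Omega$, with $C$ depending only on $\dim M$. For $\delta>0$, we conclude that
\begin{equation}\label{eq:epseta}
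\epsilon(\Lambda)\leq C\eta(\Lambda)/\delta\qquad\text{whenever}\qquad\Lambda\Omega\succeq\delta\,\Omega .
\end{equation}
In particular, $\epsilon(\Gamma)\leq\epsilon(\id)$ is always finite.

\begin{lemma}\label{lem:third}
There is a $\theta\in(4\lambda/5,\lambda)$ such that $\E\,\epsilon(\Lambda_r)^3=O(\theta^r)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Good blocks.} Let $\ell=D^2$. We claim that the Choi matrix of $\Lambda_\ell$ is almost surely positive definite. Its determinant is a real-analytic function on the connected manifold $U(q)^{h\ell}$, so it suffices to find one choice of gates for which it is nonzero. Let $W_1,\dots,W_\ell$ be a basis of the $D\times D$ matrices that consists of unitaries, and give every site of column $i$ the isometry
\begin{equation}
\ket\psi_{\rm left}\ket\phi_{\rm down}\mapsto
\tfrac1{\sqrt2}\bigl(\ket0\otimes\ket\psi+\ket1\otimes W_i\ket\psi\bigr)\otimes\ket\phi_{\rm up}.
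\end{equation}
The Kraus operators of $\Lambda_\ell$ then include nonzero multiples of all $W_{i_1}\otimes\cdots\otimes W_{i_h}$. These span the operators on $M$, which proves the claim.

Group the columns into consecutive blocks of length $\ell$. Call a block good if its channel $\Theta$ satisfies $\Theta\succeq\delta\,\Omega$, and bad otherwise. By the claim, we can fix $\delta\in(0,1)$ so small that the probability $\beta$ of a bad block satisfies $2\sqrt\beta<\lambda^\ell$. Then choose $\theta\in(4\lambda/5,\lambda)$ with $\theta^\ell\geq\max\{2\sqrt\beta,\ \sqrt{1-\delta}\,\lambda^\ell\}$.

\emph{Step 2: Third moment of $\eta$.} A good block equals $\delta\,\Omega$ plus $1-\delta$ times a channel, so it has $\eta\leq1-\delta$. The probability that at least half of $n$ blocks are bad is at most $2^n\beta^{n/2}$. With Eq.~\eqref{eq:eta2},
\begin{equation}\label{eq:eta3}
\E\,\eta(\Lambda_{n\ell})^3\leq(1-\delta)^{n/2}\,\E\,\eta(\Lambda_{n\ell})^2+(2\sqrt\beta)^n=O(\theta^{n\ell}).
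\end{equation}

\emph{Step 3: Third moment of $\epsilon$.} Let $n=\lfloor r/\ell\rfloor$. Let $j$ be the index of the last good block among the first $n$, with $j=0$ if there is none. In either case $\Lambda_{j\ell}\Omega\succeq\delta\,\Omega$, so Eq.~\eqref{eq:epseta} gives $\epsilon(\Lambda_r)\leq\epsilon(\Lambda_{j\ell})\leq C\eta(\Lambda_{j\ell})/\delta$. For each fixed $j$, the event that blocks $j+1,\dots,n$ are bad has probability $\beta^{n-j}$ and is independent of $\Lambda_{j\ell}$. Since $\beta\leq\theta^\ell/2$,
\begin{equation*}
\E\,\epsilon(\Lambda_r)^3\leq(C/\delta)^3\sum_{j=0}^n\beta^{n-j}\,\E\,\eta(\Lambda_{j\ell})^3=O(\theta^r).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Result~\ref{res:entropy}]
Let $a_r=\E I_\alpha(A:B)$ at distance $r$. Let $p(z)=\sum_sp_sz^s$ be the characteristic polynomial of $\cT$, and take $\theta$ from Lemma~\ref{lem:third}.

\emph{Step 1: An exact recurrence.} Let $Q$ be a polynomial of degree at most two in the matrix elements of a channel $\Lambda$ on $M$. Multiplying its terms of lower degree by powers of $\tr\Lambda(\ket0\bra0)=1$, we can write it as a linear function of $\Lambda^*\otimes\Lambda^*$. Then $\E\,Q(\Lambda_s)$ is that linear function of $\cT^s$, and the Cayley-Hamilton theorem gives
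\begin{equation}\label{eq:CH}
\sum_sp_s\,\E\,Q(\Lambda_s)=0 .
\end{equation}

\emph{Step 2: An approximate recurrence.} Fix a state $\sigma$ on $AM$ and a channel $\Gamma$ from $M$ to $B$. Put $\omega=\Gamma(\one/\dim M)$ and $\epsilon=\epsilon(\Gamma)$. For a channel $\Lambda$ on $M$, let $g(\Lambda)$ be the value of $I_\alpha$ in the state $\varrho_{AB}=(\id_A\otimes\Gamma\Lambda)(\sigma)$. Applying Eq.~\eqref{eq:sandwich} to the $M$ part of $(\id_A\otimes\Lambda)(\sigma)$ gives
\begin{equation}
(1-\epsilon)\,\sigma_A\otimes\omega\leq\varrho_{AB}\leq(1+\epsilon)\,\sigma_A\otimes\omega .
\end{equation}
Tracing out $A$ gives the same relation between $\varrho_B$ and $\omega$. By Lemma~\ref{lem:taylor},
\begin{equation}
g(\Lambda)=S_\alpha(\sigma_A)+Q_\omega(\varrho_B)-Q_{\sigma_A\otimes\omega}(\varrho_{AB})+O(\epsilon^3),
\end{equation}
uniformly in $\sigma$, $\Gamma$, and $\Lambda$. The states $\sigma_A$ and $\omega$ do not depend on $\Lambda$, and $\varrho_{AB}$ is linear in $\Lambda$. The first three terms therefore form a polynomial of degree at most two in $\Lambda$, and Eq.~\eqref{eq:CH} yields
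\begin{equation}
\sum_sp_s\,\E\,g(\Lambda_s)=O\bigl(\epsilon(\Gamma)^3\bigr).
\end{equation}
Now average over the random state $\sigma$ of Eq.~\eqref{eq:channel} and over an independent copy $\Gamma$ of $\Psi\Lambda_r$. Then $\Gamma\Lambda_s$ is distributed as $\Psi\Lambda_{r+s}$. Since $\epsilon(\Psi\Lambda_r)\leq\epsilon(\Lambda_r)$, Lemma~\ref{lem:third} gives
\begin{equation}\label{eq:recurrence}
\sum_sp_s\,a_{r+s}=O(\theta^r).
\end{equation}

\emph{Step 3: Solving the recurrence.} The function $I_\alpha$ is continuous on the compact set of states and vanishes on product states. As $\E N(A:B)\to0$, it follows that $a_r\to0$.

Suppose that a sequence obeys $b_{r+1}-zb_r=O(\theta^r)$. If $|z|<\theta$, iterating gives $b_r=O(\theta^r)$. If $|z|>\theta$, summing the increments of $z^{-r}b_r$ gives $b_r=Kz^r+O(\theta^r)$ for some $K$.

Let $\mathsf S$ be the shift, $(\mathsf Sa)_r=a_{r+1}$, so that Eq.~\eqref{eq:recurrence} reads $p(\mathsf S)a=O(\theta^r)$. By Lemma~\ref{lem:spectrum}, the first case removes the linear factors of $p$ one at a time, until
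\begin{equation}
(\mathsf S-1)(\mathsf S-\lambda)a=O(\theta^r).
\end{equation}
The second case with $z=1$ shows that $a_{r+1}-\lambda a_r$ is a constant plus $O(\theta^r)$. The constant vanishes because $a_r\to0$. The second case with $z=\lambda$ now gives $a_r=K\lambda^r+O(\theta^r)$.

Finally, if $\alpha=1$ and both subsystems meet the bottom row, then $K>0$ by Eq.~\eqref{eq:pinsker} and Result~\ref{res:quadratic}.
\end{proof}

\subsection{Typical behavior}

\begin{proof}[Proof of Corollary~\ref{cor:typical}]
By the two results and Eq.~\eqref{eq:pinsker}, each of the three nonnegative quantities satisfies $\E\,\mathcal C(A:B)\leq K'e^{-r/\xi}$ for some $K'>0$ and all $r$. Markov's inequality gives the claim.
\end{proof}

\section{CONCLUSION}\label{sec:conclusion}

In both ensembles, the correlation length is set by a single weight in the twofold twirl of one gate. Measures that are quadratic in the channel between the subsystems inherit it directly. The mutual information inherits it because its nonquadratic part decays strictly faster. This accounts for the independence of the measure that was observed in Ref.~\cite{HBS}.

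Our constants depend on the dimensions and on the subsystems, so the results do not cover subsystems or bond dimensions that grow with the distance. We also leave open whether the leading coefficient can vanish for the R\'enyi quantities with $\alpha\neq1$.

\appendix*

\section{SPECTRUM FOR ANY NUMBER OF REPLICAS}

The $k$-replica MPS transfer matrix of Ref.~\cite{HBS} is indexed by permutations $\mu,\nu$ of $k$ elements and has entries
\begin{equation}
(T_e)_{\mu\nu}=\sum_{\pi}\operatorname{Wg}(\pi\mu^{-1},dD)\,d^{\#(\pi)}D^{\#(\pi\nu^{-1})},
\end{equation}
where $\operatorname{Wg}$ is the Weingarten function and $\#$ counts cycles. Equation~\eqref{eq:eta3} settles their Conjecture~1.

\begin{proposition}
For all $d,D,k\geq2$, the matrix $T_e$ has the simple eigenvalue $1$ and the eigenvalue $\lambda=(dD^2-d)/(d^2D^2-1)$ with algebraic multiplicity $\binom k2$. All other eigenvalues have modulus less than $\lambda$.
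\end{proposition}

\begin{proof}
Let $P_\pi$ permute the factors of $(\mathbb C^D)^{\otimes k}$. The Weingarten formula~\cite{Collins}, after tracing out the physical legs, states that
\begin{equation}
\E\,\Phi^{\otimes k}(X)=\sum_{\pi,\mu}\operatorname{Wg}(\pi\mu^{-1},dD)\,d^{\#(\pi)}\tr(XP_\mu^{-1})\,P_\pi .
\end{equation}
This map is $X\mapsto(\tr XP_\mu^{-1})_\mu$ followed by a linear map back to operators. Composing the two in the opposite order gives the transpose of $T_e$. So $T_e$ and $\E\,\Phi^{\otimes k}$ have the same nonzero eigenvalues, as noted in Ref.~\cite{HBS}, with the same algebraic multiplicities.

Let $L$ be the restriction of $\Phi$ to traceless operators. On the one-dimensional quotient, $\Phi$ acts as $1$. Hence $\E\,\Phi^{\otimes k}$ is block triangular, with $\binom kj$ diagonal blocks $\E L^{\otimes j}$ for each $0\leq j\leq k$. The block for $j=0$ is $1$, and $\E L=0$ because $\E\,\Phi=\Omega$. Comparing the case $k=2$ with Lemma~\ref{lem:spectrum} shows that $\lambda$ is a simple eigenvalue of $\E L^{\otimes2}$ and that the others have smaller modulus. For $j\geq3$, independence and Eq.~\eqref{eq:eta3} give
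\begin{equation}
\bigl\|(\E L^{\otimes j})^{n\ell}\bigr\|\leq C_j\,\E\,\eta(\Lambda_{n\ell})^j\leq C_j\,\E\,\eta(\Lambda_{n\ell})^3=O(\theta^{n\ell}).
\end{equation}
These blocks therefore have spectral radius at most $\theta<\lambda$.
\end{proof}

\end{document}
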